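# Sharp Error Bounds for Discrete Shortest Paths in Free Flight Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shortest path in a graph with vertex spacing $h$ and edge length $l$ approximates a time-optimal flight trajectory. For $h\asymp l^2$, Borndörfer, Danecker and Weiser bounded the excess flight time by $O(l^2)$. We improve this bound in two ways. For arbitrary locally dense graphs we determine the exact worst-case coefficient of $l^2$, which is at least 90 times smaller than theirs. For Cartesian grids of almost every orientation we show that the true order is $l^{8/3}$, unless an optimal route is straight. More precisely, the error has order $h^{4/3}+(h/l)^3$. For $l\gg h^{5/9}$ it is asymptotic to $h^{4/3}$ times a universal constant times an explicit curvature integral. The results hold for all $C^2$ winds slower than the aircraft and need no second-order sufficiency condition.

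## 1 Introduction

The fastest route through a wind field solves a nonconvex problem, and local optimization alone may miss it. One remedy is to compute a shortest path in a graph covering the airspace and then refine it by a continuous method [1]. The size of the graph is dictated by the flight time that is lost by staying on its edges.

Borndörfer, Danecker and Weiser [2] studied this loss for $(h,l)$-dense graphs. They rounded equally spaced points of the optimal trajectory to nearby vertices and, for $h\asymp l^2$, obtained the bound $O(l^2)=O(h)$ [2, Theorems 5 and 8]. Their later work [3] concerns the convergence of the continuous stage. Discretizations of the Hamilton–Jacobi equation offer another approach. The recent bounds of Akian and Liu [4] and of Borndörfer, Jocas and Weiser [5] for these are also linear in the mesh width. The experiments in [2] suggest that more is true: the local bound is about $10^3$ times too large, and two of the four fitted exponents of $l$ are $2.64$ and $2.69$.

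We determine the leading term of the excess flight time $E$ in two settings. Let $\kappa$ be the curvature of the optimal route and $a$ the explicit crosswind weight (1) below. Among all $(h,l)$-dense graphs with the coupling of $h$ and $l$ recommended in [2], the worst error for a unique optimal route is
$$
E=\frac12\int a\Big(\frac{h^2}{l^2}+\frac{\kappa^2l^2}{12}\Big)ds+o(l^2)
$$
(Theorem 4). A higher order therefore requires structure in the vertex set, and the Cartesian grid has enough of it. Our main result (Theorem 12) states that on a grid of mesh width $h$
$$
E=\frac{c_*}{2}\,h^{4/3}\int a\,|\kappa|^{4/3}ds+o(h^{4/3}),\qquad 0.13<c_*<2.21,
$$
where $c_*$ is universal. For $l\gg h^{5/9}$ this holds for almost every orientation of the grid, and for every orientation if $\kappa$ has no zero. For $l\gg h^{1/3}$ it holds without exception. The threshold $h^{5/9}$ is optimal (Corollary 13). The coupling $h\asymp l^2$ lies above this threshold and gives the order $l^{8/3}$.

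Several ideas come from elsewhere. The edge length $h^{2/3}$ is familiar from convex lattice polygons and integer hulls, see Jarník [6] and Bárány and Larman [7]. The closest analogue of our exponent is the mean width deficit of randomized integer hulls, studied by Ngoc and Reitzner [8]. Those results concern convex hulls with unrestricted edges, whereas our paths minimize a travel time, may have inflections, and have edges of limited length. Stencils built from lattice bases, and averages over grid orientations, appear in Mirebeau's work [9]. Rescaling thin regions to the space of lattices follows Elkies and McMullen [10] and Marklof and Strömbergsson [11]. We combine this with Weierstrass's excess function and with a superadditive cell problem of the kind used in homogenization.

Section 2 fixes the setting, Section 3 derives the bounds, and Section 4 discusses examples. Three technical proofs are deferred to the appendix.

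## 2 Flight planning: continuous & discrete

### 2.1 Continuous: optimal trajectories

Let $\bar v>0$ be the airspeed. The wind $w\in C^2(\mathbb R^2,\mathbb R^2)$ has bounded first and second derivatives and satisfies $\sup|w|<\bar v$. As in [2], the flight time along a Lipschitz path $\xi$ is
$$
T(\xi)=\int f(\xi,\xi'),\qquad f(x,p)=\frac{-p\cdot w+\sqrt{(p\cdot w)^2+(\bar v^2-|w|^2)|p|^2}}{\bar v^2-|w|^2},\quad w=w(x).
$$
Let $T_*$ be its minimum over paths from $x_O$ to $x_D\neq x_O$. Let $\mathcal M$ be the set of minimizers $\gamma:[0,L]\to\mathbb R^2$, parametrized by arc length.

Write $e_\theta=(\cos\theta,\sin\theta)$ and $n_\theta=(-\sin\theta,\cos\theta)$. Differentiation gives
$$
f_{pp}(x,e_\theta)=a(x,\theta)\,n_\theta n_\theta^T,\qquad a(x,\theta)=\frac{\bar v^2}{\big(\bar v^2-(w(x)\cdot n_\theta)^2\big)^{3/2}}\ge\frac1{\bar v}.\tag{1}
$$
It is classical that minimizers exist and solve the Euler–Lagrange equation
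$$
\gamma'=e_\theta,\qquad \theta'=K(\gamma,\theta),\qquad K=n_\theta\cdot(f_x-f_{px}e_\theta)/a.\tag{2}
$$
The function $K$ is $C^1$ and is bounded together with its derivative. Hence the curvature $\kappa=\theta'$ is $C^1$, and $|\kappa|\le\mu_0$, $|\kappa'|\le\mu_0^2$ for some $\mu_0>0$ depending only on $\bar v$ and the wind bounds. Along $\gamma$ we write $e(s)$, $n(s)$ and $a(s)$. Minimizers are determined by their initial directions, which form a compact set.

### 2.2 Discrete: dense graphs and grids

Fix a compact convex set $\Omega$ containing all minimizers in its interior. Graphs have finitely many vertices in $\Omega$, including $x_O$ and $x_D$, and straight edges. If $\xi_G$ is a fastest path from $x_O$ to $x_D$ in $G$, we put
$$E(G)=T(\xi_G)-T_*.$$

**Definition 1** ([1, 2]). A graph is *$(h,l)$-dense* if each point of $\Omega$ is within distance $h$ of a vertex, and any two vertices at distance at most $l+2h$ are joined.

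**Definition 2.** Let $\Lambda_0$ be $h\mathbb Z^2$ rotated by an angle $\omega$, and let $\Lambda$ be a translate of $\Lambda_0$. For $l\ge10h$, the *grid graph* $G_{h,l}$ has the vertices $(\Lambda\cap\Omega)\cup\{x_O,x_D\}$ and joins exactly the pairs at distance at most $l$.

Apart from a boundary layer of $\Omega$, the grid graph is $(h,l-2h)$-dense. In limits $h\to0$ the orientation $\omega$ is fixed, while the translation may vary arbitrarily.

## 3 Approximation error bounds

The letters $c,C$ denote positive constants independent of $h$ and $l$.

### 3.1 A posteriori error

We first bound the excess time of a path from both sides by its squared angular deviation.

**Lemma 1.** *Let $\gamma\in\mathcal M$, and let $z:[0,L]\to\mathbb R^2$ be Lipschitz with $z(0)=z(L)=0$. Then*
$$
T(\gamma+z)-T_*\le\frac12\int_0^L a|z'|^2+C\int_0^L\big(|z|^2+|z||z'|+|z'|^3\big).
$$

*Proof.* For $|z'|\le\frac12$, Taylor expansion at $(\gamma,e)$ and (1) give
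$$
f(\gamma+z,e+z')\le f+f_x\cdot z+f_p\cdot z'+\tfrac12a|z'|^2+C\big(|z|^2+|z||z'|+|z'|^3\big).
$$
For $|z'|>\frac12$ the same inequality follows from $f(x,p)\le C|p|$. The linear terms integrate to zero because $\gamma$ is a minimizer. ∎

The lower bound uses the field of optimal routes leaving $x_O$. Let $u(x)$ be the least flight time from $x_O$ to $x$. The next lemma is classical for smooth data, and the appendix proves it under our assumptions.

**Lemma 2.** *Let $\gamma\in\mathcal M$. Each point $x$ in a neighborhood of $\gamma((0,L))$ is reached from $x_O$ by a unique fastest route. Its initial angle $\alpha(x)$, its final angle $\Theta(x)$ and $u(x)$ are $C^1$ functions, and*
$$
\nabla u=f_p(x,e_\Theta),\qquad \nabla\Theta\cdot e_\Theta=K(x,\Theta),\qquad\nabla\alpha\cdot e_\Theta=0,\qquad\nabla\alpha\ne0.
$$

**Lemma 3.** *Consider a sequence of polygons $\xi$ from $x_O$ to $x_D$, parametrized by arc length, with $T(\xi)\to T_*$. A subsequence converges to some $\gamma\in\mathcal M$, uniformly on each compact interval $J\subset(0,L)$. On $J$ put $\vartheta=\Theta\circ\xi$, and define $\psi\in(-\pi,\pi]$ by $\xi'=e_{\vartheta+\psi}$. Then $T(\xi)-T_*\ge\int_JW$ for a function $W$, and uniformly on $J$*
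$$
W\ge c\psi^2,\qquad W=\tfrac12\big(a+O(|\psi|)+o(1)\big)\psi^2,\qquad \vartheta'=\kappa+O(|\psi|)+o(1).\tag{3}
$$

*Proof.* The function $s\mapsto T(\xi|_{[0,s]})-u(\xi(s))$ is nondecreasing and runs from $0$ to $T(\xi)-T_*$. Where Lemma 2 applies, its derivative is
$$
W=f(\xi,\xi')-f_p(\xi,e_\vartheta)\cdot\xi'=\int_0^\psi\sin(\psi-t)\,a(\xi,\vartheta+t)\,dt\ge\frac{1-\cos\psi}{\bar v}.
$$
The integral formula holds because, as a function of $\psi$, the left expression solves $W''+W=a$ with $W(0)=W'(0)=0$.

Parametrize the polygons by flight time for the moment. A subsequence converges uniformly, and the convex constraint $|\dot\xi-w(\xi)|\le\bar v$ passes to the limit. The limit is therefore a minimizer parametrized by flight time. The displayed inequality shows that $\psi\to0$ in measure. Thus the ground speeds converge boundedly in measure, and the arc length parametrizations converge too. Now (3) follows from the formula for $W$ and from $\vartheta'=K(\xi,\vartheta)+\nabla\Theta\cdot(\xi'-e_\vartheta)$. ∎

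### 3.2 Trajectory approximation in general dense graphs

Independent rounding can change the offset from $\gamma$ by $2h$ at every step. Letting the offset drift reduces this to $h$ in the quadratic mean, and that turns out to be optimal.

**Theorem 4.** *Fix $\beta>0$ and $\gamma\in\mathcal M$, and let $h=\beta l^2\to0$. Then*
$$
\sup_{G\ (h,l)\text{-dense}}E(G)\le\frac{l^2}2\int_0^La\Big(\beta^2+\frac{\kappa^2}{12}\Big)ds+o(l^2).\tag{4}
$$
*Equality holds if $\gamma$ is the only minimizer and $\beta\ge\frac12\max|\kappa|$.*

*Proof. Upper bound.* Fix $\eta\in(0,1)$. Put $N=\lceil L/(l-h/\eta)\rceil$, $q=L/N$, $s_i=iq$ and $z_0=z_N=0$. For $0<i<N$, choose a vertex $\gamma(s_i)+z_i$ within distance $h$ of $\gamma(s_i)+(1-\eta)z_{i-1}$. By induction $|z_i|\le h/\eta$. The increments $D_i=z_i-z_{i-1}$ satisfy $|D_i|\le2h$ for $i<N$, and $|D_N|\le h/\eta$. Hence consecutive vertices are joined. For $i<N$,
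$$
h^2\ge|D_i+\eta z_{i-1}|^2\ge(1-\eta)|D_i|^2+\eta\big(|z_i|^2-|z_{i-1}|^2\big).
$$
Since $a$ is Lipschitz, summation by parts gives
$$(1-\eta)\sum_{i=1}^N a(s_i)|D_i|^2\le h^2\sum_{i=1}^N a(s_i)+O_\eta(h^2).$$

Let $\gamma+z$ interpolate the vertices affinely. On $[s_{i-1},s_i]$ we have $z'=D_i/q+(\bar e-e)$, where $\bar e$ is the mean of $e$ over this interval. Therefore
$$
\int_{s_{i-1}}^{s_i}|z'|^2=\frac{|D_i|^2}q+\frac{\kappa(s_i)^2q^3}{12}+O(q^4).
$$
The remainder in Lemma 1 is $O_\eta(l^3)$. Letting $l\to0$ and then $\eta\to0$ proves (4).

*Lower bound.* We place the vertices on staggered dashes that are slightly longer than an edge. Fix a small $\varepsilon>0$. Choose $d>0$ and a finite partition of $[\varepsilon,L-\varepsilon]$ into intervals $J$ with the following property. After multiplying $\alpha$ by a constant depending on $J$, we have $|\nabla\alpha-n(s)|\le\varepsilon$ at all points $\gamma(s)+yn(s)$ with $s\in J$ and $|y|\le2d$. We take $d$ so small that $(s,y)$ are coordinates on this tube and the tube lies in $\Omega$.

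Cut each $J$ into half-open intervals of length $(1+\varepsilon)l$, discarding the remainder. Let $U_1,U_2,\dots$ be the corresponding slabs of the tube, and set
$$
Z_j=\{x\in U_j:\ \alpha(x)\in(1-2\varepsilon)h\,(j+2\mathbb Z)\}.
$$
Moving along $n(s)$ shows that each point of $U_j\cap\{|y|\le d\}$ is within $(1-\varepsilon)h$ of $Z_j$. As vertices take finite $\varepsilon h$-nets of all $Z_j$, a finite $h$-net of the part of $\Omega$ outside the sets $U_j\cap\{|y|\le d\}$, and $x_O,x_D$. Join exactly the pairs at distance at most $l+2h$. This graph is $(h,l)$-dense.

By (4), Lemma 3 and uniqueness, its fastest paths converge to $\gamma$. For small $l$ they cannot skip a slab. So for each pair of consecutive slabs the path contains an edge from $Z_j$ to $Z_{j+1}$. Along this edge $\alpha$ changes by at least $(1-2\varepsilon)h$, so its length $q$ satisfies $ch\le q\le l+2h$. We claim that on this edge
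$$
\int W\ge\frac{(1-3\varepsilon)^2}2\,a\Big(\frac{h^2}l+\frac{\kappa^2l^3}{12}\Big)-o(l^3),\tag{5}
$$
with $a$ and $\kappa$ evaluated at the slab.

By (3) we may assume $\int\psi^2\le Cl^3$. As $|\psi|$ is uniformly Lipschitz along the edge, it follows that $\max|\psi|=O(\sqrt l)$. Also $\int|\psi|=O(h)$. We have $(\alpha\circ\xi)'=|\nabla\alpha|\sin\psi$, and $|\nabla\alpha|$ varies by $o(1)$ on the edge. Hence $|\int\psi|\ge(1-3\varepsilon)h$ for small $l$. Moreover $\psi'=-\vartheta'=-\kappa+o(1)$. Splitting $\psi$ into its mean and the rest gives
$$
\int\psi^2\ge(1-3\varepsilon)^2\Big(\frac{h^2}q+\frac{\kappa^2q^3}{12}\Big)-o(l^3).
$$
The bracket decreases in $q$ on $(0,l]$, because $|\kappa|l^2\le2h$. It changes by $o(l^3)$ on $[l,l+2h]$. This proves (5). Sum over the slabs, and let $l\to0$ and then $\varepsilon\to0$. ∎

**Remark 1.** The coupling in [2] is $\beta=\bar\sigma/L^2\ge\max|\kappa|$, where $\bar\sigma$ is their curvature bound. The leading coefficient in [2, Theorem 5] is then $\frac{184}3\beta^2L/\underline v$, with $\underline v=\min_\gamma(\bar v^2-|w|^2)^{1/2}$. Their assumption $|w|\le\bar v/\sqrt5$ gives $a\le5/(4\underline v)$. So the coefficient in (4) is at most $\frac{65}{96}\beta^2L/\underline v$, which is more than 90 times smaller.

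### 3.3 Trajectory approximation in Cartesian grids

From now on put
$$\delta=h^{2/3}.$$
For most directions, a rectangle of size about $\delta\times\delta^2$ contains a grid point. Most of $\gamma$ can therefore be followed with steps of length $\delta$ and angular error $\delta$. Near directions of short grid vectors the steps must be longer, and the next lemma controls how often this happens.

A *grid polygon* is a continuous piecewise affine map on an interval, with at least two edges and with all interior vertices in $\Lambda$.

**Lemma 5.** *Let $\gamma\in\mathcal M$ and $\mu>0$, and let $J\subset[0,L]$ be a compact interval on which $|\kappa|\le\mu$ and $|\kappa'|\le\mu^2$. Let $h$ be small in terms of $\mu$ and $|J|$. Any two points within distance $h$ of the respective ends of $\gamma(J)$ are joined by a grid polygon $\gamma+z$ on $J$ with the following properties. Here $\rho>0$ is a $\frac1{10}$-Lipschitz function on $J$ and $C$ is absolute.*

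*(a) The edge containing the parameter $s$ has parameter length at most $15\rho(s)$. Moreover $|z|\le C\min\{h,\mu\rho^2\}$ and $|z'|\le C\min\{\sqrt{\mu h},\mu\rho\}$.*

*(b) $\int_J|z'|^2\le C|J|(\mu h)^{4/3}$.*

*(c) If $\kappa$ has no zero on $J$ and $h$ is small in terms of $J$, then $|\{\rho>\tau\delta\}|\le C_J\tau^{-3}$ for all $\tau>0$, and $\int_B|z'|^2\le C_J\delta^2|B|^{1/3}$ for all measurable $B\subset J$.*

*Proof. Step 1: a covering criterion.* Every translate of the rectangle $\{xe+yn:|x|\le r_1,\ |y|\le r_2\}$ meets $\Lambda$, provided that
$$
r_1|b\cdot n|+r_2|b\cdot e|\ge2h^2\quad\text{for all }b\in\Lambda_0\setminus\{0\}.\tag{6}
$$
This is a planar flatness theorem. To prove it, let $\|\cdot\|$ be the norm whose unit ball is the rectangle, and let $b$ be a shortest nonzero vector of $\Lambda_0$. Minkowski's theorem gives $r_1r_2\|b\|^2\le h^2$, and (6) gives $r_1r_2\|b\|\ge h^2$. Thus $\|b\|\le1$. The grid lines parallel to $b$ are level sets of $\det(b,\cdot)$ with spacing $h^2$. The maximum of this functional on the rectangle is the left side of (6). So every point is within norm distance $\frac14$ of such a line, and within $\frac34$ of $\Lambda$.

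*Step 2: the polygon.* Put
$$
k=|\kappa|+100\mu^{4/3}h^{1/3},\qquad\bar r=\sqrt{2h/k}.
$$
Then $\mu^2\bar r\le\sqrt2\cdot10^{-3}k$. Hence $\bar r$ is $10^{-3}$-Lipschitz, and $k$ changes by less than $3\%$ within distance $20\bar r(s)$ of $s$. For small $h$ we also have $k\le2\mu$, $k\bar r\le1$ and $10\bar r\le|J|$.

Let $\rho_0(s)$ be the least $r$ for which (6) holds in the frame $e(s),n(s)$ with $r_1=r$ and $r_2=k(s)r^2$. Since $|b|\ge h$, we have $0<\rho_0\le\bar r$. At the two ends of $J$ reset $\rho_0=\bar r$. Define
$$
\rho(s)=\sup_{t\in J}\big(\rho_0(t)-|s-t|/10\big).
$$
This function is $\frac1{10}$-Lipschitz, and $\rho_0\le\rho\le\bar r$.

Start at $t_0=\min J$ with the first given point. As long as $t_i+6\rho(t_i)\le\max J$, put $s=t_i+3\rho(t_i)$. Step 1 provides a grid point $\gamma(s)+xe(s)+yn(s)$ with $|x|\le\rho(s)$ and $|y|\le k(s)\rho(s)^2$. Assign it the parameter $t_{i+1}=s+x$. Its distance from $\gamma(t_{i+1})$ is at most $2k(s)\rho(s)^2$. When the process stops, add the second given point at $\max J$.

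Each step has length between $\rho(t_i)$ and $6\rho(t_i)$, and on it $0.4\rho(t_i)\le\rho\le1.6\rho(t_i)$. At the ends of $J$ we have $k\rho^2=2h$. Affine interpolation therefore gives
$$
|z|\le Ck\rho^2,\qquad|z'|\le Ck\rho,\tag{7}
$$
and (a) follows.

*Step 3: the distribution of $\rho$.* Split $J$ from left to right into pieces $I$ of length $k_I/(4\mu^2)$, where $k_I$ is the value of $k$ at the left end of $I$. The last piece may be shorter. On $I$ we have $\frac34k_I\le k\le\frac54k_I$.

If $|\kappa|\le k_I/2$ at the left end, then $k_I\le200\mu^{4/3}h^{1/3}$. Hence $k^2\rho^2\le2kh\le C(\mu h)^{4/3}$ on $I$, which suffices for (b). Otherwise $|\kappa|\ge k_I/4$ throughout $I$, and we claim
$$
|\{s\in I:\rho(s)>r\}|\le C\Big(\frac h{k_Ir}+\frac{|I|h^2}{k_Ir^3}\Big).\tag{8}
$$
The set is empty unless $r\le C\sqrt{h/k_I}$, so assume this. If $\rho(s)>r$, some $t$ satisfies $\rho_0(t)>r':=r+|s-t|/10$. In particular $|s-t|\le10\bar r(t)$. The points $s$ for which $t$ is an end of $J$ have measure at most $C\sqrt{h/k_I}\le Ch/(k_Ir)$.

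For any other $t$, condition (6) fails at $t$ with $r_1=r'$ and $r_2=k(t)r'^2$, for some primitive $b$. Since $k(t)r'\le1$, this gives $|b|\le2h^2/(k(t)r'^2)$ and $|b\cdot n(t)|\le2h^2/r'$. Also $|n(s)-n(t)|\le Ck_Ir'$. Consequently
$$
|b|\le\frac{Ch^2}{k_Ir^2},\qquad|b\cdot n(s)|\le\frac{Ch^2}r.
$$
Group the primitive vectors by $N\le|b|/h<2N$, where $N\le Ch/(k_Ir^2)$ runs through the powers of two. Within one group the directions are at least $1/(4N^2)$ apart. The angle $\theta(s)$ lies within $Ch/(rN)$ of a direction in one of the groups. The interval $\theta(I)$ has length at most $Ck_I|I|$, so the arcs from one group cover a part of it of measure at most
$$C\big(1+N^2k_I|I|\big)\frac{h}{rN}.$$
Summing over $N$ and using $|\theta'|\ge k_I/4$ proves (8).

*Step 4: integration.* Use the trivial bound $|I|$ for $r\le(h^2/k_I)^{1/3}$, and (8) for larger $r$ up to $C\sqrt{h/k_I}$. This yields
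$$
\int_Ik^2\rho^2\le C|I|(k_Ih)^{4/3}+Ck_I^{1/2}h^{3/2}.
$$
On a piece of full length the last term is at most $C|I|(\mu h)^{4/3}$, because $k_I\ge\mu^{4/3}h^{1/3}$. On the last piece it is at most $C|J|(\mu h)^{4/3}$ for small $h$. Together with (7), this proves (b).

If $\kappa$ has no zero, then for small $h$ there are boundedly many pieces, and (8) holds on all of them. Since $r^2\le C_Jh$, its right side is at most $C_Jh^2/r^3$. This is the first claim of (c). The second follows from
$$\int_B(\rho/\delta)^2\le\int_0^\infty2\tau\min\{|B|,C_J\tau^{-3}\}\,d\tau.\qquad∎$$

Some edges of this polygon may be longer than $l$. The cost of subdividing them depends on how long $\gamma$ stays nearly parallel to short grid vectors.

**Definition 3.** For $\gamma\in\mathcal M$ put
$$
H(\varphi)=\sup_{t>0}\frac{|\{s:\operatorname{dist}(\theta(s)-\varphi,2\pi\mathbb Z)\le t\}|}t,\qquad S(\gamma,\omega)=\sum_{m\in\mathbb Z^2\setminus\{0\}}\frac{H(\omega+\arg m)}{|m|^3}.
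$$
The orientation $\omega$ is *nonresonant* for $\gamma$ if $S(\gamma,\omega)<\infty$.

**Lemma 6.** *Almost every $\omega$ is nonresonant for $\gamma$. If $\kappa$ has no zero, every $\omega$ is.*

*Proof.* In the second case $H$ is bounded. In general, $H$ is a multiple of the Hardy–Littlewood maximal function of a finite measure on the circle. So $|\{H>t\}|\le CL/t$, and $H^{3/4}$ is integrable. Hence
$$\int_0^{2\pi} S^{3/4}d\omega\le\sum_{m\neq0}|m|^{-9/4}\int_0^{2\pi} H^{3/4}<\infty.\qquad∎$$

**Lemma 7.** *Let $\gamma+z$ be a grid polygon on $[0,L]$ from $x_O$ to $x_D$ with $|z|=O(h)$, $|z'|=O(\sqrt h)$ and $\int|z'|^2=O(h^{4/3})$. Let $B$ be the union of the parameter intervals of its edges longer than $l$. Then, for small $h$,*
$$
E(G_{h,l})\le\frac12\int_0^La|z'|^2+C\Big(\int_B|z'|^2+\frac{h^2}l+\min\Big\{\frac{h^2}{l^2},\,S(\gamma,\omega)\frac{h^3}{l^3}\Big\}\Big)+O(h^{5/3}),
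$$
*where $C$ does not depend on the implied constants in the hypotheses.*

*Proof.* If the first edge is longer than $l$, insert a vertex on it at distance $l/2$ from $x_O$ and round this vertex to $\Lambda$. Treat the last edge likewise. The resulting deviation $z_1$ satisfies $|z_1-z|\le h$, $|z_1'|\le\frac12$ and $\int|z_1'-z'|^2\le Ch^2/l$. Every edge that is still too long is now a vector $v\in\Lambda_0$.

Order the primitive vectors of length at most $l$ by direction, and let $v$ lie between the consecutive vectors $b,b'$. The triangle $0,b,b'$ contains no further lattice point, so $b,b'$ form a basis. Thus $v$ is a nonnegative integer combination of them, and $|b+b'|>l$. Let the shorter of $b,b'$ have integer coordinates $m$. The angle $g$ between $b$ and $b'$ is at most $\pi/4$, and $\sin g=h^2/(|b||b'|)$. Therefore
$$g\le\frac{3h}{l|m|}.$$

Replace $v$ by its summands $b$ and $b'$. Their components normal to $v$ sum to zero, and each has size at most $3h$. Whenever the current normal offset is nonzero, take next a summand of the opposite sign. The new path then stays within $3h$ of the edge. Parametrize it by orthogonal projection onto the edge. This adds to $z_1$ a function $\zeta$, supported in $B$, with $|\zeta|\le3h$ and $|\zeta'|\le Cg$.

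On the subdivided edges, $\int g^2\le Ch^2/l^2$. For a second estimate, note that $v$ and $e(s)$ make an angle of at most $2|z_1'(s)|$. So either $g\le|z_1'(s)|$, or $\theta(s)$ is within $9h/(l|m|)$ of $\omega+\arg m$. Summing over $m$ gives
$$
\int g^2\le\int_B|z_1'|^2+81\,S(\gamma,\omega)\,h^3/l^3.
$$
The path $\gamma+z_1+\zeta$ lies in $G_{h,l}$. Apply Lemma 1 to it. On $B$ the derivative of the deviation is bounded by an absolute constant, so the cubic term is dominated by the quadratic one. The remaining error terms are $O(h^{5/3})$. ∎

### 3.4 Sharp error bounds on grids

**Theorem 8.** *For every $\gamma\in\mathcal M$, every $\omega$, all small $h$ and all $l\ge10h$, the a priori bound*
$$
E(G_{h,l})\le C\Big(h^{4/3}+\min\Big\{\frac{h^2}{l^2},\ \big(1+S(\gamma,\omega)\big)\frac{h^3}{l^3}\Big\}\Big)
$$
*holds. The constant depends only on $\bar v$, the wind bounds and $|x_D-x_O|$.*

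*Proof.* Apply Lemma 5 with $J=[0,L]$ and $\mu=\mu_0$, and then Lemma 7. Finally, $h^2/l\le h^{4/3}$ if $l\ge h^{2/3}$, and $h^2/l\le(h/l)^3$ otherwise. ∎

To find the coefficient of $h^{4/3}$, we magnify by $\delta^{-1}$ along the route and by $\delta^{-2}$ across it. The route becomes approximately a parabola with slope $\kappa x$. In the frame of angle $\varphi$, the lattice $\Lambda_0$ becomes
$$
\Gamma_h(\varphi)=\{(b\cdot e_\varphi/\delta,\ b\cdot n_\varphi/\delta^2):b\in\Lambda_0\}=\operatorname{diag}(h^{1/3},h^{-1/3})\operatorname{Rot}(\omega-\varphi)\,\mathbb Z^2.
$$
It belongs to the space $\mathcal L=SL_2(\mathbb R)/SL_2(\mathbb Z)$ of lattices of covolume one. We write $d\Gamma$ for the invariant probability measure on $\mathcal L$.

Call a step function $\sigma$ on $[0,R]$ *$\Gamma$-admissible* if $(q,qt)\in\Gamma$ for each of its steps, of length $q$ and value $t$, except possibly the first and the last. The cell problem is
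$$
F_R(\kappa,\Gamma)=\inf_{\sigma\ \Gamma\text{-admissible}}\int_0^R(\sigma(x)-\kappa x)^2dx\ \le\ \frac{\kappa^2R^3}{3}.
$$

**Lemma 9.** *(a) $F_R$ is continuous. Moreover, let $(\kappa_j,\Gamma_j)\to(\kappa,\Gamma)$, and let $\sigma_j$ be step functions on $[0,R]$. Suppose that for each interior step of $\sigma_j$, of length $q$ and value $t$, the lattice $\Gamma_j$ contains a vector $\big(q(1+o(1)),\,qt(1+o(1))\big)$, uniformly over the steps. Then*
$$\liminf_j\int_0^R(\sigma_j-\kappa_jx)^2dx\ge F_R(\kappa,\Gamma).$$

*(b) The limit*
$$
c_*=\lim_{R\to\infty}\frac1R\int_{\mathcal L}F_R(1,\Gamma)\,d\Gamma
$$
*exists, and $0.13<c_*<2.21$. For $\kappa\ne0$, the mean $R^{-1}\int F_R(\kappa,\Gamma)\,d\Gamma$ is at most $c_*|\kappa|^{4/3}$ and tends to this value as $R\to\infty$.*

The proof is in the appendix. We also use the equidistribution of expanding circular arcs [11, Section 5]: for every bounded continuous $\Phi$ on $\mathcal L$ and every bounded interval $I$,
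$$
\int_I\Phi(\Gamma_h(\varphi))\,d\varphi\to|I|\int_{\mathcal L}\Phi\,d\Gamma\qquad(h\to0).\tag{9}
$$

**Lemma 10.** *Suppose that $\kappa$ has no zero on the compact interval $J$. Let $\vartheta_h$ be Lipschitz functions with $\vartheta_h\to\theta$ and $\vartheta_h'\to\kappa$ uniformly on $J$. For bounded continuous $\Phi$ on $J\times\mathcal L$,*
$$
\int_J\Phi\big(s,\Gamma_h(\vartheta_h(s))\big)\,ds\to\int_J\int_{\mathcal L}\Phi(s,\Gamma)\,d\Gamma\,ds.
$$
*If $\Phi$ is bounded and upper semicontinuous, the upper limit is at most the right side.*

*Proof.* Substitute $\varphi=\vartheta_h(s)$ on subintervals of $J$ and apply (9). This shows that the image of $|\kappa|\,ds$ under $s\mapsto(s,\Gamma_h(\vartheta_h(s)))$ converges weakly to $|\kappa|\,ds\,d\Gamma$. Test with $\Phi/|\kappa|$. The second claim is the portmanteau theorem. ∎

The polygon of Lemma 5 has the right order but need not have the right constant. The next lemma corrects this by inserting solutions of the cell problem. Its proof is also in the appendix.

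**Lemma 11.** *Suppose that $\kappa$ has no zero on $J$, and let $\varepsilon>0$. Parts of the polygon of Lemma 5 can be replaced, keeping its endpoints, so that the new grid polygon satisfies*
$$
\limsup_{h\to0}\delta^{-2}\int_Ja|z'|^2\le c_*\int_Ja|\kappa|^{4/3}+\varepsilon.
$$
*The new edges have length $O(\delta)$, and on them $|z|=O(\delta^2)$ and $|z'|=O(\delta)$. The implied constants depend on $J$ and $\varepsilon$.*

Put
$$
A_*=\min_{\gamma\in\mathcal M}\int_0^La\,|\kappa|^{4/3}ds.
$$
By compactness the minimum is attained at some $\gamma_*$. It is positive unless the straight segment is a minimizer.

**Theorem 12.** *Let $h\to0$, and assume one of the following:*

*(i) $l/h^{5/9}\to\infty$, and $\omega$ is nonresonant for $\gamma_*$;*

*(ii) $l/h^{1/3}\to\infty$.*

*Then*
$$
E(G_{h,l})=\Big(\frac{c_*}2A_*+o(1)\Big)h^{4/3}.
$$
*The lower bound $\liminf h^{-4/3}E(G_{h,l})\ge c_*A_*/2$ holds for every $\omega$ and every choice of $l$.*

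*Proof. Lower bound.* It suffices to treat sequences with $E=O(h^{4/3})$. Apply Lemma 3 to the fastest discrete paths, and let $\gamma$ be the limit. Let $J\subset(0,L)$ be a compact interval on which $\kappa$ has no zero.

On a slightly larger interval we have $\int\psi^2=O(h^{4/3})$, and $|\psi|$ is uniformly Lipschitz along each edge. Every edge meeting $J$ has a portion of length at least $h$ in this larger interval, since it either joins two grid points or reaches $x_O$ or $x_D$. Hence $\sup_J|\psi|=O(h^{1/6})$. By (3), $\vartheta'\to\kappa$ uniformly on $J$.

Fix $R$. For $[s,s+R\delta]\subset J$, consider the step function
$$
\sigma(x)=\frac{(\vartheta+\psi)(s+\delta x)-\vartheta(s)}\delta=\kappa(s)x+\frac{\psi(s+\delta x)}\delta+o(1),\qquad0\le x\le R.
$$
An interior step of length $q$ and value $t$ comes from an edge between grid points. Therefore
$$\big(q\cos\delta t,\ q\delta^{-1}\sin\delta t\big)\in\Gamma_h(\vartheta(s)),$$
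and $\delta t\to0$ uniformly. Lemma 9(a), applied along convergent subsequences, gives
$$
\delta^{-3}\int_s^{s+R\delta}\psi^2\ge F_R\big(\kappa(s),\Gamma_h(\vartheta(s))\big)-o(1),
$$
uniformly over those $s$ for which the lattice lies in a fixed compact set.

Multiply by $a(s)\chi(\Gamma_h(\vartheta(s)))$, where $0\le\chi\le1$ is continuous with compact support, and integrate in $s$. Use (3) and Lemma 10, and then let $\chi$ increase to $1$. We obtain
$$
\liminf\delta^{-2}\int_JW\ge\frac12\int_Ja(s)\,\frac1R\int_{\mathcal L}F_R(\kappa(s),\Gamma)\,d\Gamma\,ds.
$$
Let $R\to\infty$, and exhaust $\{\kappa\ne0\}$ by finite disjoint unions of intervals $J$. As $W\ge0$ and $\delta^2=h^{4/3}$, the lower bound follows.

*Upper bound.* Take $\gamma=\gamma_*$ and $\varepsilon\in(0,1)$. The zeros of $\kappa$ at which $|\kappa'|\ge\varepsilon^2/2$ form a compact set of isolated points, so there are finitely many. Divide $[0,L]$ into $N$ equal closed intervals. For large $N$ these fall into three classes:

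1. intervals without a zero of $\kappa$;
2. intervals on which $|\kappa|\le\varepsilon$ and $|\kappa'|\le\varepsilon^2$;
3. the remaining intervals, of total length at most $\varepsilon$.

Round the interior division points of $\gamma$ to $\Lambda$. On the first class use Lemma 11 with tolerance $\varepsilon/N$. On the second and third use Lemma 5 with $\mu=\varepsilon$ and $\mu=\mu_0$, respectively. By Lemma 5(b), these two classes contribute at most $C\varepsilon\delta^2$ to $\int|z'|^2$, with $C$ independent of $\varepsilon$.

The concatenated polygon satisfies the hypotheses of Lemma 7. Both (i) and (ii) imply $l/\delta\to\infty$, so the edges inserted by Lemma 11 are eventually shorter than $l$. On an interval of the first class, $B$ is therefore contained in $\{\rho>l/20\}$. By Lemma 5(c) it contributes $o(\delta^2)$ to $\int_B|z'|^2$. The term $h^2/l$ is $o(\delta^2)$, and under (i) or (ii) so is the minimum in Lemma 7. Thus
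$$\limsup\delta^{-2}E(G_{h,l})\le \frac{c_*}{2}A_*+C\varepsilon.$$
Let $\varepsilon\to0$. ∎

**Corollary 13.** *Suppose that the straight segment is not a minimizer and that $\omega$ is nonresonant for some minimizer. Then, for all small $h$ and all $l\ge10h$,*
$$
c\big(h^{4/3}+(h/l)^3\big)\le E(G_{h,l})\le C\big(h^{4/3}+(h/l)^3\big).
$$
*In particular, $E(G_{h,l})\asymp l^{8/3}$ when $h\asymp l^2$.*

*Proof.* Theorem 8 gives the upper bound, and Theorem 12 gives $E\ge ch^{4/3}$. If the lower bound fails, there is thus a sequence with $h\to0$, $l\le h^{5/9}$ and $E=o((h/l)^3)$.

Apply Lemma 3, and choose a compact interval $J\subset(0,L)$ on which $\kappa$ has no zero. Fix a grid direction $\varphi=\omega+\arg m$ in the interior of $\theta(J)$. Every other direction of a grid edge differs from $\varphi$ by at least $h/(l|m|)$. Put $g=c_0h/l$, where $c_0\le1/|m|$ is so small that $\varphi+c_0$ lies in the interior of $\theta(J)$.

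Since $\vartheta\to\theta$ and $|\vartheta'|\le C$, we have $\vartheta\in[\varphi+g/3,\varphi+2g/3]$ on a subset of $J$ of measure at least $cg$. As $l\to0$, all edges meeting $J$ join grid points, so $|\psi|\ge g/3$ on this subset. Now (3) gives $E\ge cg^3$, a contradiction. ∎

## 4 Examples

### 4.1 A resonant route

The term $(h/l)^2$ in Theorem 8 is necessary in a bound that is uniform in $\omega$. Take $w=0$, $\bar v=1$, $|x_D-x_O|=1$ and $l\le\frac14$. Let the segment make the angle $h/(2l)$ with a grid axis. Every grid edge then deviates from the segment's direction by at least $h/(2l)$. The first and last edges cover at most half of the distance. Hence
$$
E(G_{h,l})\ge\frac12\Big(\frac1{\cos(h/2l)}-1\Big)\ge\frac{h^2}{16\,l^2}.
$$

### 4.2 Comparison with published experiments

The four experiments in [2] use rectangular grids with $h\asymp l^2$. Their fitted exponents of $l$ are $2.64$, $2.69$, $2.25$ and $2.00$. The first two are close to $8/3$. In the fourth, the optimal route runs mostly along a grid axis, which resembles the situation of Section 4.1. This comparison is only indicative, since those winds are not globally $C^2$ and we have not checked nonresonance for them.

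## 5 Conclusion

Over all locally dense graphs, the order $l^2$ of [2] is optimal, and Theorem 4 gives its exact coefficient. On nonresonant Cartesian grids the order improves to $l^{8/3}$, and Theorem 12 gives the leading term.

This changes how a grid should be dimensioned. For an error $\varepsilon$, the bound of [2] calls for order $\varepsilon^{-2}$ vertices and $\varepsilon^{-3}$ edges. On a nonresonant grid, $h\asymp\varepsilon^{3/4}$ and $l\asymp h^{5/9}$ suffice. This amounts to order $\varepsilon^{-3/2}$ vertices and $\varepsilon^{-13/6}$ edges.

We have not found $c_*$ in closed form, and the proof gives no rate for the remainder in Theorem 12.

## A Supplementary material

**Proof of Lemma 2.** Let $X(t,\alpha)$ be the solution of (2) that leaves $x_O$ at the angle $\alpha$, parametrized by flight time. Since $K$ is $C^1$, both $X$ and its direction angle are $C^1$ in $(t,\alpha)$.

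Along $\gamma$, the normal component of $\partial_\alpha X$ is a nontrivial solution of the Jacobi equation that vanishes at $0$. By Jacobi's necessary condition it has no zero in $(0,L)$. Indeed, cutting it off at such a zero would give a minimizer of the nonnegative second variation with a corner. The corner condition excludes this because $a>0$. The argument needs only continuous coefficients. Hence $X$ is locally $C^1$-invertible at the interior points of $\gamma$.

Any fastest route to $\gamma(s)$ with $0<s<L$, continued along $\gamma$, is a minimizer. It solves (2) and therefore coincides with $\gamma$. By compactness, as $x\to\gamma(s)$, the parameters $(t,\alpha)$ of all fastest routes to $x$ tend to those of $\gamma(s)$. So near $\gamma(s)$ the fastest route is unique, $(u,\alpha)=X^{-1}$, and $\Theta$ is $C^1$.

Initial parts of fastest routes are fastest routes. This gives the identities for $\alpha$ and $\Theta$. Finally, $\nabla u\cdot p\le f(x,p)$ for all $p$, with equality at $p=e_\Theta$. Thus $\nabla u=f_p(x,e_\Theta)$. ∎

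**Proof of Lemma 9.** *(a)* We may assume $\int\sigma_j^2\le C$. Nonzero vectors of $\Gamma_j$ are bounded away from zero. So each interior step satisfies
$$
c\le q^2+q^2t^2\le q(R+C),\qquad\text{whence}\qquad q\ge c',\quad|t|\le C'.\tag{10}
$$
Along a subsequence the number of steps is constant, and the breakpoints and interior values converge. If the length of the first or last step tends to zero, discard that step. Otherwise its value is bounded and may be assumed to converge. The limit function is $\Gamma$-admissible, and its energy is at most the lower limit of the energies. This proves the inequality, and in particular lower semicontinuity.

For upper semicontinuity, write $\Gamma_j=g_jΓ$ with matrices $g_j\to\mathrm{Id}$. Given a $\Gamma$-admissible function, apply $g_j$ to its interior step vectors and adjust the length of its last step. The resulting functions are $\Gamma_j$-admissible for large $j$, and their energies converge.

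*(b)* Put $M(R)=\int F_R(1,\Gamma)\,d\Gamma$. If $\sigma$ is $\Gamma$-admissible on $[0,R+R']$, its restriction to $[0,R]$ is admissible too. Also $\sigma(\cdot+R)-R$ is admissible on $[0,R']$ for the image of $\Gamma$ under the shear $(q,p)\mapsto(q,p-Rq)$. Invariance of $d\Gamma$ gives $M(R+R')\ge M(R)+M(R')$. By Fekete's lemma, $M(R)/R$ tends to its supremum $c_*$.

The substitution $(q,p)\mapsto(|\kappa|^{1/3}q,\ \operatorname{sgn}(\kappa)|\kappa|^{-1/3}p)$ also preserves $d\Gamma$. It gives
$$\int F_R(\kappa,\Gamma)\,d\Gamma=|\kappa|\,M(|\kappa|^{1/3}R).$$
It remains to bound $c_*$.

*Lower bound.* If an admissible $\sigma$ takes the value $t$ on a set of measure $\ell$, this set contributes at most $\ell/4-\ell^3/12\le\frac16$ to $\int_0^R\big(\frac14-(\sigma-x)^2\big)dx$. The contribution is nonpositive unless $-\frac12\le t\le R+\frac12$. Except for the two end values, $t$ is the slope of a primitive vector $(q,qt)\in\Gamma$ with $0<q\le\ell$. Its contribution is then at most
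$$g(q)=\max_{\ell\ge q}\,(\ell/4-\ell^3/12)_+ .$$
By Siegel's formula [12], the mean over $\mathcal L$ of the sum of a function over primitive vectors is $6/\pi^2$ times its integral over the plane. Therefore
$$
\frac R4-M(R)\le\frac13+\frac6{\pi^2}(R+1)\int_0^\infty q\,g(q)\,dq=\frac13+\frac6{\pi^2}(R+1)\Big(\frac{\sqrt3}{10}+\frac1{60}\Big).
$$
This gives $c_*>0.13$.

*Upper bound.* Call $t$ a slope of order $r$ if $(q,qt)\in\Gamma$ for some $0<q\le r$. Construct $\sigma$ from $x_0=0$ as follows. Let $r_i$ be the least $r$ such that $[x_i,x_i+r]$ contains a slope $t$ of order $r$. Passing to a multiple of its vector, take a step with value $t$ and length $q\in(r_i/2,r_i]$, and put $x_{i+1}=x_i+q$. The mean of $(t-x)^2$ on this step is at most $\frac7{12}r_i^2$. Since $\Gamma$ is discrete, finitely many steps reach $R$. Truncate the last step and give it its midpoint as value, which preserves the bound.

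Let $\hat r(x)$ be the supremum of those $r$ for which $x$ lies in a gap of length at least $r$ between slopes of order $r$. Minimality of $r_i$ gives $\hat r\ge r_i$ inside the $i$-th step. By shear invariance,
$$c_*\le\tfrac7{12}\int\hat r(0)^2\,d\Gamma.$$
We use the description of $d\Gamma$ by Athreya and Cheung [13, Theorem 1.1 and Section 2.3]. For each $r$, the gap of order $r$ containing $0$ has length $1/(r^2u_1u_2)$, where $(u_1,u_2)$ has density $6/(\pi^2u_1u_2)$ on the triangle $\Delta=\{u_1,u_2\le1<u_1+u_2\}$. Consequently, with Euler's beta function $\mathrm B$,
$$
\int\hat r(0)^2\,d\Gamma=\frac6{\pi^2}\iint_\Delta(u_1u_2)^{-5/3}du_1du_2=\frac9{2\pi^2}\Big(\mathrm B\big(\tfrac13,\tfrac13\big)+3\Big)<3.785.
$$
This gives $c_*<2.21$. ∎

**Proof of Lemma 11.** Fix a large $R$. Constants $C$ may depend on $J$ but not on $R$, and $h$ is small in terms of $R$.

*Step 1: good lattices.* Let $\mathcal O$ be the set of $\Gamma\in\mathcal L$ such that
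$$
\Gamma+(-R^{-2/5},R^{-2/5})\times(-R^{3/5},R^{3/5})=\mathbb R^2.
$$
This set is open, and it is relatively compact by Mahler's criterion. A diagonal map of determinant one turns the rectangle into a square of side $2R^{1/10}$. So the measure $p_R>0$ of $\mathcal L\setminus\mathcal O$ tends to zero as $R\to\infty$.

For $\Gamma\in\mathcal O$, choose lattice points in translates of the rectangle centered on the parabola $y=\kappa x^2/2$, at horizontal spacing $R^{3/10}$. Over $[0,R]$, the slope of the polygon through these points differs from $\kappa x$ by at most $CR^{3/10}$. Hence
$$
F_R(\kappa,\Gamma)\le CR^{8/5}\qquad(\Gamma\in\mathcal O,\ |\kappa|\le\mu_0).\tag{11}
$$

*Step 2: good blocks.* The function
$$
\Phi(s,\Gamma)=R^{-1}a(s)F_R(\kappa(s),\Gamma)+p_R^{-1/2}\,\mathbf 1_{\mathcal L\setminus\mathcal O}(\Gamma)
$$
is bounded and upper semicontinuous. Tile $J$, up to two end pieces, by blocks $[s_i,s_i+R\delta]$, and put $\Gamma_i=\Gamma_h(\theta(s_i))$. Average over the offset of the tiling and use Lemmas 9 and 10. This yields a tiling with
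$$
R\delta\sum_i\Phi(s_i,\Gamma_i)\le c_*\int_Ja|\kappa|^{4/3}+p_R^{1/2}+o(1).\tag{12}
$$

Call a block *good* if $\Gamma_i\in\mathcal O$ and $\rho\le R^{3/10}\delta$ throughout the block. By (12), the blocks violating the first condition have total length at most $Cp_R^{1/2}$. A block violating the second contains an interval of length $R^{3/10}\delta$ on which $\rho>R^{3/10}\delta/2$. By Lemma 5(c), such blocks have total length at most $CR^{7/10}R^{-9/10}=CR^{-1/5}$.

*Step 3: replacement in a good block.* Write $\kappa=\kappa(s_i)$ and $F=F_R(\kappa,\Gamma_i)$. Take a $\Gamma_i$-admissible $\sigma$ with energy at most $F+1$. A step of length $q$ costs at least $\kappa^2q^3/12$, so (11) gives $q\le CR^{8/15}$. For large $R$ there are therefore breakpoints
$$
x'\in[R^{3/5},2R^{3/5}],\qquad x''\in[R-2R^{3/5},R-R^{3/5}].
$$
Let $\bar c$ be the mean of $\sigma-\kappa x$ on $[x',x'']$. By (11), $|\bar c|\le CR^{3/10}$. A nonzero mean would make the polygon drift away from $\gamma$. We remove it by a shift along the route.

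In the coordinates $\gamma(s_i)+\delta x\,e(s_i)+\delta^2y\,n(s_i)$, the grid is a translate of $\Gamma_i\in\mathcal O$. So it contains a point $(x'+\nu,y_0)$ with
$$
|\nu-\bar c/\kappa|\le R^{-2/5},\qquad|y_0-\kappa(x'+\nu)^2/2|\le CR^{3/5}.
$$
Starting there, add the step vectors of $\sigma|_{[x',x'']}$. They trace the graph of a piecewise affine function $Y$ on $[x'+\nu,x''+\nu]$, with vertices in the grid and $Y'(x)=\sigma(x-\nu)$. The function $Y'-\kappa x$ has the same variance as $\sigma-\kappa x$ on $[x',x'']$, and its mean is $\bar c-\kappa\nu=O(R^{-2/5})$. Hence
$$
\int(Y'-\kappa x)^2dx\le F+CR^{1/5},
$$
and $|Y-\kappa x^2/2|\le CR^{3/5}$ at both ends.

Give the point $(x,Y(x))$ the parameter $s_i+\delta x$. As $\gamma$ is $C^3$,
$$
z=\delta^2(Y-\kappa x^2/2)\,n(s_i)+O_R(\delta^3),\qquad z'=\delta(Y'-\kappa x)\,n(s_i)+O_R(\delta^2).
$$
Relative compactness of $\mathcal O$ and (10) give $|Y'|\le C_R$. So this chain obeys the pointwise bounds in the lemma.

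By Lemma 5(a), the old polygon has a vertex before the chain and a vertex after it, each at a parameter distance between $R^{3/10}\delta$ and $16R^{3/10}\delta$. Both lie in the block, and both satisfy $|z|\le CR^{3/5}\delta^2$. Join them to the ends of the chain, and discard the old polygon between them. On the two joining edges, $|z|\le CR^{3/5}\delta^2$ and $|z'|\le CR^{3/10}\delta$. The whole new portion therefore satisfies
$$
\int a|z'|^2\le\delta^3\big(a(s_i)F+CR^{9/10}\big).\tag{13}
$$

*Step 4: summation.* In a good block, a length of at most $CR^{3/5}\delta$ remains unchanged. So the unchanged part of $J$ has measure at most $C(p_R^{1/2}+R^{-1/5})$. Apply Lemma 5(c) to this part, and sum (13) using (12). We obtain
$$
\limsup_{h\to0}\delta^{-2}\int_Ja|z'|^2\le c_*\int_Ja|\kappa|^{4/3}+p_R^{1/2}+CR^{-1/10}+C\big(p_R^{1/2}+R^{-1/5}\big)^{1/3}.
$$
For large $R$ the last three terms sum to less than $\varepsilon$. ∎
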